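# On the best block-triangular forms of a matrix with small deficiency

Claude

*Autonomous unpublished manuscript*

**1.** This paper deals with bringing a square matrix to block-triangular form by independent permutations of rows and columns, when the pattern of nonzero entries forces the matrix to be singular. Throughout, $n$ is the order of the matrix, $p$ is the number of its nonzero entries (given as a list), and $C$ is an absolute constant. The *deficiency* $\delta$ is $n$ minus the largest number of nonzero entries no two of which share a row or a column.

For $\delta=0$ the finest form is unique up to the order of its blocks (Dulmage and Mendelsohn [2]). Karzanov [1] finds it in time $Cp\sqrt n$; the underlying matching bound is also due to Hopcroft and Karp [3]. The closing remark of [1] extends the algorithm to $\delta>0$, where it finds the critical sets of rows.

The critical sets, however, do not tell how far a singular matrix can be reduced. Append a zero row and a zero column to a full tridiagonal matrix. The result has only two critical sets, and yet it can be made triangular. So we ask: which block-triangular forms does a matrix of deficiency $\delta$ have, and how hard is it to find the best one?

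Already for $\delta=1$ there may be finest forms with different numbers of blocks. We prove the following.

* All the finest forms together use at most $n^{2\delta+1}$ different blocks of order greater than one. For each fixed $\delta\ge1$, some matrices have $\Omega(n^{2\delta})$ such blocks (Theorems 1 and 3).
* A best form can be found in time $C(p\sqrt n+(p+n)n^{2\delta})$. This holds for any additive score that does not decrease when a block is split, in particular for the number of blocks (Theorem 2).
* Maximizing the number of blocks is W[1]-hard with parameter $\delta$. Under the Exponential Time Hypothesis it cannot be done in time $g(\delta)n^{o(\delta)}$ for any function $g$ (Theorem 3).
* The exponent $2\delta$ is exact up to an additive constant, in the following conditional sense. Suppose we want the most blocks of order one and, subject to this, the most blocks of order two. Under the combinatorial clique hypothesis,¹ no combinatorial algorithm does this in time $O(n^{2\delta-\varepsilon})$, for any fixed $\delta\ge2$ and $\varepsilon>0$ (Theorem 4).

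For the plain number of blocks the same hypothesis excludes only $O(n^{\delta-\varepsilon})$, so there we do not determine the constant in the exponent.

The earlier exact results known to us concern the extreme case in which all blocks have order one. Deciding whether a matrix can be made triangular is NP-complete [4]. For fixed $\delta$ it is an ordering problem of the kind solved in polynomial time by Tamaki [5] for directed pathwidth, by Nagamochi [6] for submodular systems, and by Bulteau, Marchand and Ponty [7] for bipartite graphs.

We borrow the scheme of our recursion from that work, most directly from [7]: split at a minimizer if there is one, and otherwise guess an element at an end. What we add is that the scheme refines every form, whatever the sizes of its blocks, and that its exponent is then unavoidable in the sense above. The removal of a row and a column from an irreducible block is also familiar from tearing heuristics [8]. A heuristic for shrinking the blocks of a rectangular matrix is used in [9].

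¹ The hypothesis says that for fixed $k\ge3$ and $\varepsilon>0$, no combinatorial algorithm detects a $k$-clique in an $N$-vertex graph in time $O(N^{k-\varepsilon})$; see [10]. Here "combinatorial" is the customary informal term excluding fast matrix multiplication. The reductions in Theorems 3 and 4 are unconditional.

**2.** Let $\Phi$ be the set of rows of a matrix $M$. For $Y\subseteq\Phi$, let $D(Y)$ be the set of columns with a nonzero entry in a row of $Y$.

A *form* of $M$ is an ordered partition $(B_1,\dots,B_r)$ of $\Phi$, $r\ge1$, into nonempty *blocks* with the following property. If the rows are listed block by block and the columns are suitably permuted, then $M$ becomes block lower triangular, with square diagonal blocks of orders $|B_1|,\dots,|B_r|$.

Call $Y_i=B_1\cup\dots\cup B_i$, $0\le i\le r$, the *initial sets*. An ordered partition is a form exactly when
$$|D(Y_i)|\le|Y_i|\quad\text{for all } i.$$
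Necessity is clear. For sufficiency, list the columns of $D(Y_1)$ first, then the other columns of $D(Y_2)$, and so on, with the zero columns last.

One form *refines* another if each block of the former lies in a block of the latter; the order of the blocks is disregarded. A form is *finest* if no form with more blocks refines it. A block of order one is called *single*.

For example, the matrix
$$\begin{pmatrix}0&0&0&0&0\\1&1&0&0&0\\0&0&1&1&0\\0&0&1&0&1\\1&1&1&1&1\end{pmatrix}$$
has deficiency one. Its proper nonempty row sets with $|D(Y)|\le|Y|$ are $\{1\}$, $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $\{1,3,4\}$. So both $(\{1\},\{2\},\{3,4,5\})$ and $(\{1\},\{3\},\{4\},\{2,5\})$ are finest forms.

Let $v$ be a real function on nonempty row sets such that $v(B\cup B')\le v(B)+v(B')$ for disjoint $B,B'$. The *score* of a form is $\sum_i v(B_i)$. It does not decrease under refinement. An evaluation of $v$, an addition or a comparison counts as one operation. Three examples are:

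* $v\equiv1$, which counts the blocks;
* $v(B)=-|B|^3$, which measures the work of dense elimination inside the blocks;
* the *lexicographic score*, with $v(B)=n,\,1,\,0$ for $|B|=1$, $|B|=2$, $|B|\ge3$, respectively. It compares forms by the number of single blocks, and then by the number of blocks of order two.

For the recursion we need a wider setting. Let $K$ be a rectangular matrix with a nonempty row set $R$, let $h$ be an integer, and put
$$f(Y)=|D(Y)|-|Y|,\qquad Y\subseteq R.$$
Call $Y$ *admissible* if $f(Y)\le h$, and *critical* if it minimizes $f$. The pair $(K,h)$ is an *instance* if $\emptyset$ and $R$ are admissible. Its *forms* are the ordered partitions of $R$ with admissible initial sets. Its *slack* is $\sigma=h-\min f\ge0$.

The forms of a square matrix $M$ are those of the instance $(M,0)$. By König's theorem the slack of this instance is $\delta$.

**3.** We describe two operations on instances. The first preserves the slack, and the second lowers it.

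**Lemma 1.** *If $Z$ is critical, then $f(Y\cap Z)\le f(Y)$ and $f(Y\cup Z)\le f(Y)$ for every $Y\subseteq R$.*

*Proof.* We have $D(Y\cup Z)=D(Y)\cup D(Z)$ and $D(Y\cap Z)\subseteq D(Y)\cap D(Z)$. Hence
$$f(Y\cap Z)+f(Y\cup Z)\le f(Y)+f(Z).$$
Each term on the left is at least $f(Z)$. ∎

Fix a maximal chain of critical sets, and adjoin $\emptyset$ and $R$ if they are absent. This gives $\emptyset=Z_0\subset\dots\subset Z_t=R$. The $j$th *part* of the instance is $(K_j,h_j)$, where $K_j$ has the rows $Z_j-Z_{j-1}$ and the columns $D(Z_j)-D(Z_{j-1})$, and $h_j=h-f(Z_{j-1})$. Its function $f_j$ satisfies
$$f_j(Y)-h_j=f(Z_{j-1}\cup Y)-h.\tag{1}$$

Both $Z_{j-1}$ and $Z_j$ are admissible, and at least one of them is critical. So each part is an instance of slack $\sigma$. It has no zero columns. By the maximality of the chain, it has no proper nonempty critical set. We call an instance with these two properties *prime*.

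**Lemma 2.** *Forms of the parts, written one after another, make a form of the instance. Every form of the instance is refined by one of this kind.*

*Proof.* The first assertion follows from (1).

For the second, take a form with blocks $B_i$ and initial sets $Y_i$. The set $Z_{j-1}$ is critical or empty, and $Z_j$ is critical or equal to $R$. So Lemma 1 gives
$$f((Y_i\cup Z_{j-1})\cap Z_j)\le f(Y_i)\le h.$$
By (1), the nonempty sets $B_i\cap(Z_j-Z_{j-1})$, in the order of $i$, make a form of the $j$th part. ∎

Now let $(K,h)$ be prime, with at least two rows and $\sigma\ge1$. At least one of $\emptyset,R$ is critical. A *reduction* of $(K,h)$ is obtained by performing each of the following steps that applies:

* if $R$ is critical, delete some row $b$;
* if $\emptyset$ is critical, delete some column $x$ and decrease $h$ by one.

A form of a reduction is *extended* by appending the single block $\{b\}$, if a row $b$ was deleted.

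**Lemma 3.** *Every reduction is an instance of slack $\sigma-1$, and its extended forms are forms of $(K,h)$. Every form of $(K,h)$ is refined by an extended form of some reduction.*

*Proof.* Write $e=f-h$, so that $\min e=-\sigma$. Let $R'$ and $e'$ be the row set and the corresponding function of the reduction. For $Y\subseteq R'$,
$$e'(Y)=\begin{cases}e(Y)+1&\text{if a column } x\notin D(Y)\text{ was deleted},\\ e(Y)&\text{otherwise.}\end{cases}\tag{2}$$

If $\emptyset$ is critical, then $e'(\emptyset)=1-\sigma$. Otherwise $e'(\emptyset)=e(\emptyset)$ lies between $1-\sigma$ and $0$. No nonempty subset $Y$ of $R'$ is critical in $K$, so $e'(Y)\ge e(Y)\ge1-\sigma$ for all such $Y$.

Since $K$ has no zero columns, $e(R)$ equals the number of columns minus $h+|R|$. The column step lowers both the number of columns and $h$ by one. Hence $e'(R')\le e(R)+1=1-\sigma$ if a row was deleted, and $e'(R')\le e(R)\le0$ otherwise.

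Thus $\emptyset$ and $R'$ are admissible in the reduction, and $\min e'=1-\sigma$. As $e\le e'$, extended forms are forms of $(K,h)$.

Conversely, take a form of $(K,h)$. If $R$ is critical, choose $b$ in the last block and split it off as a new last block, unless it is one already. This is allowed, because $e(R-b)\le e(R)+1\le0$.

If $\emptyset$ is critical, the first block $B_1$ of the resulting form has $f(B_1)\ge0$, and we can choose $x\in D(B_1)$. Then $x\in D(Y)$ for every nonempty initial set $Y$.

In all cases (2) shows that the blocks lying in $R'$ make a form of the reduction. ∎

A prime instance of slack zero has no admissible sets besides $\emptyset$ and $R$, and both are critical. So its only form is $(R)$. Its matrix is square and *irreducible*, that is, $|D(Y)|>|Y|$ for all proper nonempty $Y$.

Define *canonical* forms by induction on the slack. A canonical form of an instance is obtained by writing one after another a form of each part, chosen as follows:

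* for a part with one row or with slack zero, take the form with one block;
* for any other part, take an extended canonical form of any of its reductions.

**Theorem 1.** *Let an instance of slack $\sigma$ have at most $n$ rows and at most $n$ columns.*

*1) Every form is refined by a canonical form. In particular, every finest form has the same blocks as some canonical form.*

*2) Every non-single block of a canonical form is the row set of an irreducible square submatrix. All canonical forms together contain at most $n^{2\sigma+1}$ different blocks of this kind.*

*Proof.* Assertion 1) follows from Lemmas 2 and 3 by induction on $\sigma$.

Give the original instance depth $0$. Give depth $j+1$ to all reductions of the parts of the instances of depth $j$. The instances of depth $j$ have slack $\sigma-j$.

The parts of an instance are disjoint in rows and in columns, and each has at most $n^2$ reductions. So passing to the next depth multiplies the total number of rows by at most $n^2$. The same is true for the total numbers of columns and of nonzero entries.

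Every non-single block is the row set of a part at depth $\sigma$. Such a part is square and irreducible, and the total number of rows at that depth is at most $n^{2\sigma+1}$. ∎

**Theorem 2.** *For an instance as in Theorem 1, with $p$ nonzero entries, a form of maximum score can be found in time $C(p\sqrt n+(p+n)n^{2\sigma})$. The same holds for a form whose largest block is as small as possible. For a square matrix of deficiency $\delta$, these assertions apply with $\sigma=\delta$.*

*Proof.* By Theorem 1 it suffices to search the canonical forms. First find a maximum matching of rows to columns, in time $C(p\sqrt n+n)$ [1, 3]. Then process an instance, given with a maximum matching, in three steps.

1) Find a maximal chain of critical sets and the parts.
2) For each part with at least two rows and positive slack, process all its reductions and keep the best extended form. For every other part, keep the form with one block.
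3) Write the forms kept one after another.

The choices in different parts are independent. So the result is optimal for either objective.

Given a maximum matching, step 1 is the Dulmage–Mendelsohn decomposition, which takes linear time (see [11]).

For a critical set $Z$, every maximum matching matches all of $D(Z)$ into $Z$. Hence every matched entry lies inside a part, and the matching is maximum in each part. A reduction destroys at most two matched entries and does not increase the maximum size of a matching. So at most two searches for an augmenting path supply the reduction with a maximum matching.

Therefore creating and decomposing a reduction takes time linear in the size of the part it comes from. By the count in the proof of Theorem 1, the work at depth $j$ is at most $C(p+n)n^{2j}$. Summing over $j\le\sigma$ gives the bound. ∎

**4.** Our lower bounds use matrices built from digraphs. Let $G$ have the vertex set $V$. For $Y\subseteq V$, the *boundary* $\partial Y$ is the set of vertices outside $Y$ entered by an arc from $Y$. A *$\delta$-partition* of $G$ is an ordered partition of $V$ in which every initial set has at most $\delta$ boundary vertices.

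Take the adjacency matrix of $G$, put ones on its diagonal, and append $\delta$ zero rows and $\delta$ zero columns. The resulting matrix $M(G,\delta)$ has deficiency $\delta$.

**Lemma 4.** *The zero rows, taken as single blocks and followed by a $\delta$-partition of $G$, make a form of $M(G,\delta)$. Every form of $M(G,\delta)$ is refined by one of this kind.*

*Proof.* A set $Y\subseteq V$ together with $z$ zero rows is admissible exactly when $|\partial Y|\le z$. This gives the first assertion. It also shows that deleting the zero rows from any form leaves a $\delta$-partition, which gives the second. ∎

Consider first digraphs of the following shape. There is a set $Q$ of more than $\delta$ vertices, any two of which are joined in both directions. The other vertices, called *items*, are not joined to one another. An item is described by the pair $(O,I)$ of its sets of out-neighbours and in-neighbours in $Q$.

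For $S,S'\subseteq Q$, let $\varphi(S,S')$ be the number of items with $O\subseteq S$ or $I\subseteq S'$.

**Lemma 5.** *The largest number of blocks in a $\delta$-partition of such a digraph is $\delta+1+\max\varphi(S,S')$, where the maximum is over all $\delta$-element subsets $S,S'$ of $Q$.*

*Proof.* Given a $\delta$-partition, let $Y$ be the last initial set disjoint from $Q$, and let $Y'$ be the next one. Put $S=\partial Y$ and $S'=Q-Y'$. Since $Y'$ meets $Q$, we have $S'\subseteq\partial Y'$. So $|S|,|S'|\le\delta$.

Every vertex of $Y$ is an item with $O\subseteq S$. Every vertex outside $Y'\cup\partial Y'$ is an item with $I\subseteq S'$. Hence the number of blocks is at most
$$|Y|+1+|V-Y'|\le\delta+1+\varphi(S,S').$$
Enlarging $S$ and $S'$ to size $\delta$ does not decrease $\varphi$.

Conversely, let $S,S'$ be given. Take the items with $O\subseteq S$ one at a time. Let $Z$ be the set of the remaining items with $I\subseteq S'$. Take all the remaining vertices outside $S'\cup Z$ as one *large* block. Finally take the vertices of $Z$, and then those of $S'$, one at a time. The boundary lies in $S$ before the large block, and in $S'$ after it. ∎

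Below, edges of a graph are represented by items. This is a common device in reductions from the clique problem, cf. [12].

**Theorem 3.** *Let $\delta\ge1$.*

*1) For every $N>\delta$ there is a matrix of order $2N+\delta$ and deficiency $\delta$ whose finest forms contain at least $\binom N\delta^2$ different non-single blocks.*

*2) Given a graph $H$ with $N\ge2\delta$ vertices, one can construct in time $O(N^3)$ a matrix of order $O(N^2)$ and deficiency $\delta$ which has a form with at least $\delta^2+\delta+1+2\delta N$ blocks if and only if $H$ has a clique of size $2\delta$.*

*Proof.* 1) Let $|Q|=N$, with one item $(\{u\},Q)$ for each $u\in Q$. Then $\varphi(S,S')=\delta$ for all $\delta$-element sets $S,S'$. So every pair $S,S'$ gives a form with the maximum number of blocks, and such a form is finest. Its large block has $2(N-\delta)\ge2$ rows and determines both $S$ and $S'$.

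2) Let $Q$ contain a left copy $u'$ and a right copy $u''$ of each vertex $u$ of $H$. Introduce the following items:

* for each edge $uw$, the items $(\{u',w'\},Q)$ and $(Q,\{u'',w''\})$;
* for each ordered pair $(u,w)$ of adjacent vertices, the items $(\{u'\},Q)$ and $(Q,\{w''\})$;
* for each other ordered pair $(u,w)$, including those with $u=w$, the item $(\{u'\},\{w''\})$.

The function $\varphi$ is monotone. On sets of size at most $\delta$ it depends only on the left copies in $S$ and the right copies in $S'$. So its maximum is attained when $S$ is the left copy of a $\delta$-element set $U$ of vertices of $H$, and $S'$ is the right copy of a $\delta$-element set $W$. In that case
$$\varphi(S,S')=m(U)+m(W)+2\delta N-\bar m(U,W),$$
where $m$ counts the edges inside a set and $\bar m$ counts the equal or nonadjacent pairs in $U\times W$.

This value is at most $\delta(\delta-1)+2\delta N$, with equality exactly when $U\cup W$ is a clique of size $2\delta$. It remains to apply Lemmas 4 and 5. ∎

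Detecting a $k$-clique is W[1]-hard [13]. Under the Exponential Time Hypothesis it cannot be done in time $g(k)N^{o(k)}$ [14]. By assertion 2), both statements carry over to maximizing the number of blocks, with parameter $\delta$.

**5.** The last reduction spends a row on every pair of vertices of $H$, and this halves the exponent. We now store the adjacency relation in the entries and use only $O(N)$ rows for fixed $\delta$.

**Theorem 4.** *Let $\delta\ge2$. Given a graph $H$ with $N\ge2$ vertices, one can construct in time $O(\delta^4N^2)$ a matrix of order $n=O(\delta^2N)$ and deficiency $\delta$ which has a form of lexicographic score at least $n(\delta^2+5\delta)+\delta(\delta-1)$ if and only if $H$ has a clique of size $2\delta$.*

The matrix is $M(G,\delta)$ for the following digraph $G$. Its vertices are divided into a *centre* $Q$ of size $\delta$, *cells* and *tests*. Below, $s$ ranges over two sides, left and right, and $u,w$ range over the vertices of $H$. No vertex of $H$ is adjacent to itself.

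For $1\le i\le\delta$ there is a cell $P(s,i,u)$ with $i+2$ vertices. Two of them, the *leaves*, are not joined. All other pairs in the cell are joined in both directions. One vertex other than the leaves is the *port* of the cell.

For $1\le i<j\le\delta$ there is a test $T(s,i,j,u)$, consisting of two vertices joined in both directions. We say that this test is *spoiled* by the cells $P(s,i,w)$ with $w\ne u$, and by the cells $P(s,j,w)$ with $w$ not adjacent to $u$.

The remaining arcs are as follows.

(a) The port of a left cell has arcs to all vertices of the tests that the cell spoils. The port of a right cell has arcs from all vertices of the tests that the cell spoils.

(b) If $u$ and $w$ are not adjacent, then for all $i,j$ there is an arc from the port of $P(\text{left},i,u)$ to the port of $P(\text{right},j,w)$.

(c) Each vertex of $Q$ has arcs from all other vertices except the non-port vertices of left cells. It has arcs to all other vertices except the non-port vertices of right cells.

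The bounds on the order and on the construction time are immediate. The strong components of $G-Q$ are the cells and the tests.

Let $|\partial Y|\le\delta$. Call $Y$

* *early* if it contains only non-port vertices of left cells (so $\emptyset$ is early);
* *late* if it meets $Q$;
* *middle* otherwise.

By (c), a middle set has $\partial Y=Q$. So the middle sets are exactly the nonempty subsets of $V-Q$ that no arc of $G-Q$ leaves. In particular, they are unions of cells and tests.

The initial sets of a $\delta$-partition are first early, then middle (if any), and then late. Call a block $Y_i-Y_{i-1}$ early, middle or late if both $Y_{i-1}$ and $Y_i$ are of that kind. The one or two other blocks are *transitional*.

We will use the following property of the cells.

(∗) If $Y$ meets a cell $P$, then $P-Y\subseteq\partial Y$, with one possible exception: when $Y\cap P$ consists of one leaf, the other leaf may lie outside $\partial Y$.

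**Lemma 6.** *A $\delta$-partition of $G$ has at most $\delta^2+4\delta$ single blocks. If it has exactly this many, then all its early and late blocks are single, and there are vertices $u_1,\dots,u_\delta,w_1,\dots,w_\delta$ of $H$ such that:*

* *the last early set consists of the non-port vertices of the cells $P(\text{left},i,u_i)$;*
* *the first late set is the complement of the union of the cells $P(\text{right},i,w_i)$.*

*Proof.* We count the single blocks of each kind.

*Early blocks.* List the cells met by the last early set in the order in which they are first met, breaking ties arbitrarily. Once a cell is met, its port stays in the boundary of all further early sets. So at most $\delta$ cells are listed.

Let $P$ be the $j$th cell, put $b=\delta-j+1$, and let $Y$ be the first initial set meeting $P$. Then $|P\cap\partial Y|\le b$, and (∗) gives $|P-Y|\le b+1$. One vertex of $P-Y$ is the port, which is in no early block. Hence $P$ contains at most $b+1$ single early blocks. Equality requires that $|P|=b+2$ and that all non-port vertices of $P$ be single early blocks.

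So there are at most $\alpha=\sum_{b=1}^\delta(b+1)$ single early blocks. If fewer than $\delta$ cells are listed, there are at most $\alpha-2$.

*Late blocks.* Let $Y^*$ be the first late set. By a *unit* we mean either a right cell not contained in $Y^*$, or a vertex outside $Y^*$ that belongs to no right cell.

Every unit not contained in a late set $Y$ has a vertex in $\partial Y$. This follows from (c) for a one-vertex unit and for a cell whose port is outside $Y$. For a cell whose port is in $Y$ it follows from (∗). So there are at most $\delta$ units. List them in the reverse of the order in which they become contained in an initial set, breaking ties arbitrarily.

Let $P$ be the $j$th unit and put $b=\delta-j+1$. Suppose that $P$ is a cell containing a single late block, and let $Y$ be the initial set ending with the first such block. None of the $j-1$ units listed before $P$ is contained in $Y$. So $|P\cap\partial Y|\le b$ and $|P-Y|\le b+1$. Hence $P$ contains at most $b+2$ single late blocks.

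By (∗), equality requires that $Y\cap P$ consist of one leaf. In the case of equality, therefore, $P$ is disjoint from $Y^*$, it has $b+2$ vertices, and all of them are single late blocks.

So there are at most $\beta=\sum_{b=1}^\delta(b+2)$ single late blocks. If some unit is one vertex, there are at most $\beta-2$.

*Other blocks.* A middle block is a union of cells and tests, so it is not single.

A block leading from an early set to a middle set contains the ports of all the listed left cells. If it is single, then at most one cell is listed. Since $\delta\ge2$, the early count is then at most $\alpha-2$.

If the block leading to $Y^*$ is single, then $\delta-1\ge1$ vertices of $Q$ are units. The late count is then at most $\beta-2$.

Thus a single transitional block loses more than it gains, and the total is at most $\alpha+\beta=\delta^2+4\delta$. Equality forces $\delta$ listed left cells, $\delta$ units, and equality for each of them. This gives the stated structure. ∎

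*Proof of Theorem 4.* There are fewer than $n$ blocks of order two in any form. So, by Lemmas 4 and 6, the stated score is reached exactly when some $\delta$-partition has $\delta^2+4\delta$ single blocks and at least $\delta(\delta-1)$ blocks of order two.

Suppose that such a partition exists, and call the $2\delta$ cells of Lemma 6 *chosen*. If there were no middle set, the only non-single block would contain $Q$ and all the tests, and there would be no block of order two. So middle sets occur.

Each middle set of the partition contains the chosen left cells, misses the chosen right cells, and is left by no arc of $G-Q$. By (b), every $u_i$ is adjacent to every $w_j$.

By (a), each of these middle sets contains the tests spoiled by the chosen left cells, and misses the tests spoiled by the chosen right cells. So the former tests lie in the first transitional block, and the latter lie in the second.

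Since $N,\delta\ge2$, chosen cells spoil at least one test on each side. The first transitional block also contains ports, and the second contains $Q$. So both have order greater than two. Consequently, every block of order two is a middle block. As cells have at least three vertices, it is a test spoiled by no chosen cell.

For given $i<j$, the only left test that can escape being spoiled is $T(\text{left},i,j,u_i)$. It escapes exactly when $u_i$ and $u_j$ are adjacent. The same holds on the right. There are $\delta(\delta-1)$ triples $(s,i,j)$, so all these adjacencies hold. Thus the $u_i$ and $w_j$ form a clique of size $2\delta$.

Conversely, let $u_1,\dots,u_\delta,w_1,\dots,w_\delta$ be a clique, and choose the corresponding cells. Take the vertices of $G$ in the following order.

1) For $i=\delta,\dots,1$, take the non-port vertices of $P(\text{left},i,u_i)$ one at a time, leaves first.
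2) Take as one block all remaining vertices reachable in $G-Q$ from the chosen left cells. These are their ports, the tests they spoil, and some unchosen right cells.
3) Take the remaining left tests, then the remaining unchosen right cells, then the right tests spoiled by no chosen cell. Each test or cell makes one block.
4) Take as one block all that remains, except the chosen right cells.
5) For $i=1,\dots,\delta$, take the vertices of $P(\text{right},i,w_i)$ one at a time, leaves first.

In steps 1 and 5 the boundary consists of $\delta-i$ ports of other cells and at most $i$ vertices of the current cell. In steps 2 and 3 the initial sets are middle. After step 4 the boundary consists of the $\delta$ chosen right ports. So this is a $\delta$-partition.

Steps 1 and 5 give $\alpha+\beta$ single blocks, and step 3 gives $\delta(\delta-1)$ blocks of order two. ∎

**Corollary.** *Fix $\delta\ge2$. If the lexicographic score can be maximized in time $O(n^\gamma)$ for matrices of deficiency $\delta$, then a clique of size $2\delta$ can be detected in time $O(N^\gamma+N^2)$. If the number of blocks can be maximized in time $O(n^\gamma)$, then such a clique can be detected in time $O(N^{2\gamma}+N^3)$.*

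This follows from Theorems 4 and 3. Neither reduction uses matrix multiplication, so we obtain the conditional bounds stated in part 1. For comparison, Theorem 2 gives time $O(n^{2\delta+2})$ for both problems.

**6.** We finish with two applications. The first concerns matrices of deficiency zero, including irreducible ones.

Allow the nonzero entries of each block row to extend at most $h$ columns beyond its diagonal block. If the matrix is nonsingular, the equations of each initial set then leave at most $h$ free parameters among the unknowns they involve. These arrangements are the forms of the instance $(M,h)$, whose slack is $h$. By Theorem 2 the best of them can be found in time $C(p\sqrt n+pn^{2h})$. The case $h=0$ is the algorithm of [1].

The second application dispenses with the matrix.

**Theorem 5.** *Let $f$ be an integer-valued submodular function on the subsets of an $n$-element set $R$, given by an oracle. Let $h\ge\max\{f(\emptyset),f(R)\}$ be an integer, and put $\sigma=h-\min f$. Among the ordered partitions of $R$ whose initial sets satisfy $f\le h$, one of maximum score can be found with $n^{2\sigma+O(1)}$ operations and oracle calls.*

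*Proof.* Lemmas 1 and 2 use only submodularity. The $j$th part is now the function $Y\mapsto f(Z_{j-1}\cup Y)$ on the subsets of $Z_j-Z_{j-1}$, with the same $h$. A maximal chain of minimizers is found by polynomially many submodular minimizations, each of which takes strongly polynomial time [15].

It remains to replace Lemma 3. Consider a part with ground set $R$, $|R|\ge2$, and $\sigma\ge1$. Choose $a,b\in R$. If $\emptyset$ is critical, add one to $f$ on all sets not containing $a$. If $R$ is critical, add one on all sets containing $b$.

The added terms are modular, so the new function is submodular. The sets $\emptyset$ and $R$ remain admissible, and the minimum rises by one.

The new function is nowhere smaller than $f$, so its forms are forms for $f$. Conversely, a form for $f$ remains a form when $a$ is chosen in its first block and $b$ in its last block. The recursion of Theorem 2 therefore applies, with depth $\sigma$ and at most $n^2$ choices for each part. ∎

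**Remark.** For every fixed $t$, one can decide in polynomial time whether an arbitrary square matrix has a form with at least $t$ blocks. If $\delta<t$, use Theorem 2. If $\delta\ge t$, the answer is yes, because a critical set has at least $\delta$ rows and stays admissible when up to $\delta$ of them are removed.

This problem is W[1]-hard with parameter $t$. Take for $Q$ the vertex set of a graph with more than $\delta$ vertices, with one item $(\{u,w\},Q)$ for each edge $uw$. By Lemmas 4 and 5, a form with $2\delta+1+\binom\delta2$ blocks exists exactly when the graph has a $\delta$-clique.

All our reductions rely on large blocks. They do not decide whether reducibility to triangular form is fixed-parameter tractable in $\delta$.
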